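\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathcal{D}}

\title{How Much Treatment Effect Heterogeneity\\ Can Differencing Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant treatment effect cancels from differences between outcomes in the same arm. Ramirez-Cuellar (2023) uses pairwise differences to test for heterogeneity without estimating that effect, and notes that some alternatives go undetected. This paper determines how much is gained, at the population level, by using the joint law of the differences among $k$ units. I measure an alternative by its squared characteristic-function distance from the best constant shift, with a stable weight of index $\theta$. For outcomes of any fixed dimension with unrestricted distributions, the largest undetected alternative has order $k^{-2}$ if $\theta\le1$, order $k^{-(3\theta+1)/(\theta+1)}$ if $1<\theta<2$, and order $k^{-3}\sqrt{\log k}$ for the Gaussian weight $\theta=2$. If means exist and the shift is fixed at the average treatment effect, the order is $1/k$ for every $\theta$. For a scalar outcome, the largest undetected Kolmogorov distance from a constant shift is $1/(2k)+O(k^{-3/2})$.
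\end{abstract}

\section{Introduction}

If a program has the same effect on everyone, the treated outcome distribution is a shift of the control distribution. Tests of this implication must deal with the unknown size of the shift. One can estimate it \citep{henze}, maximize a $p$-value over a confidence interval for it \citep{ding}, or transform the empirical process \citep{chung}. \citet{rc} removes it by subtracting one outcome from another in the same arm, which amounts to comparing the moduli of two characteristic functions. \citet{feng} carry this idea to functional outcomes.

Both of the last two papers acknowledge a cost: two distributions can have the same pairwise differences without being shifts of each other. The natural repair is to compare the joint law of the differences among three, four or, in general, $k$ units. This paper finds the size of the largest alternative that survives the repair.

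My main result uses the distance on which these tests are built, the weighted integral of the squared difference between characteristic functions. The weight is a spherical stable density with index $\theta\in(0,2]$. For outcomes of any fixed dimension, the largest undetected distance from a constant shift has order
\[
k^{-2}\quad(\theta\le1),\qquad k^{-(3\theta+1)/(\theta+1)}\quad(1<\theta<2),\qquad k^{-3}\sqrt{\log k}\quad(\theta=2).
\]
The exponent has a kink at the Cauchy weight and jumps from $7/3$ to $3$ at the Gaussian weight. The upper bounds need no moments, no smoothness and no condition on the zeros of the characteristic function. They are much smaller than $1/k$, the order of the squared error of an empirical characteristic function based on $k$ observations. The gain comes from the choice of shift: at the average treatment effect, the worst case is of order $1/k$.

A second result gives a sharp constant. For a scalar outcome, the largest undetected Kolmogorov distance from a constant shift is $1/(2k)+O(k^{-3/2})$. The proof describes the undetected alternatives. Over the frequencies that matter, their characteristic functions are supported near a lattice, and they differ by a phase that is linear in the lattice index.

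The closest earlier work concerns recovery of a distribution, up to location, from the law of sample differences. Kovalenko showed that three observations suffice if the characteristic function has no zeros \citep[see][]{klr}. \citet{kk} and \citet{klebanov} give stability estimates for this reconstruction. In harmonic analysis the question is called the $k$-deck problem. All orders together determine a density up to translation \citep{adler}, but no finite order does (\citealp{chazan}; \citealp[Theorem 2.4]{jk}). As far as I know, these works do not determine the size of the ambiguity as $k$ grows.

My lower bounds use the device behind those counterexamples, a band-limited density multiplied by a periodic pattern. The contributions here are its tuning and the matching upper bounds over all distributions. The upper bounds borrow Ruzsa's covering argument and Bogolyubov's Fourier argument from additive combinatorics \citep[see][]{tv}. They also use the principle that bounded doubling at one scale persists at larger scales \citep{bt}. I prove the versions that I need.

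Section \ref{sec:setup} defines the problem. Section \ref{sec:main} states the results, Section \ref{sec:impl} discusses what they mean for testing, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app}.

\section{Setup}\label{sec:setup}

Let the potential outcomes $Y(0)$ and $Y(1)$ take values in $\R^p$. For $d=0,1$, write $F_d$ for the law of $Y(d)$ and $\varphi_d$ for its characteristic function.

\begin{assumption}[Randomized experiment]\label{as}
Given the treatment assignments, the two arms are independent random samples of sizes $n_0$ and $n_1$ from $F_0$ and $F_1$. As $n=n_0+n_1\to\infty$, the ratio $n_1/n$ converges to a point of $(0,1)$.
\end{assumption}

The null hypothesis is
\[
H_0:\ Y(1)\overset{d}{=}Y(0)+\tau\quad\text{for some }\tau\in\R^p .
\]

\begin{definition}
Let $k\ge2$. The laws $F_0$ and $F_1$ are \emph{$k$-equivalent} if $(Y_2-Y_1,\dots,Y_k-Y_1)$ has the same distribution for independent draws from $F_0$ as for independent draws from $F_1$.
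\end{definition}

In terms of characteristic functions, the definition says that
\begin{equation}\label{eq:equiv}
\prod_{l=1}^k\varphi_0(t_l)=\prod_{l=1}^k\varphi_1(t_l)\qquad\text{whenever }t_1+\dots+t_k=0 .
\end{equation}
For $k=2$ this is the restriction $|\varphi_0|=|\varphi_1|$ used by \citet{rc}. The next proposition records why $k$-equivalent pairs go undetected.

\begin{prop}\label{prop:tests}
Let Assumption \ref{as} hold and let $F_0,F_1$ be $k$-equivalent.
\begin{enumerate}
\item[(a)] Split each arm, without looking at outcomes, into disjoint blocks of at most $k$ units. A test that uses only within-block differences has the same rejection probability under $(F_0,F_1)$ as under the null pair $(F_0,F_0)$.
\item[(b)] Let $\kappa(y_1,\dots,y_r)$ be real, bounded, measurable and invariant under common shifts, with $2r-1\le k$. Let $V_d$ be its average over all $r$-tuples in arm $d$. Then $\sqrt{n_0n_1/n}\,(V_1-V_0)$ has the same limit law under $(F_0,F_1)$ as under $(F_0,F_0)$.
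\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app:tests}.\end{proof}

The statistic $L_{n,\theta}$ of \citet{rc} is the case $r=2$ of part (b). Conversely, a pair that is not $k$-equivalent is detected by any consistent two-sample test applied to differences within blocks of size $k$.

To measure the size of an alternative, let $w_\theta$ be the density on $\R^p$ with characteristic function $\exp(-\|y\|^\theta)$, and put
\[
\D_\theta(\tau)=\int_{\R^p}\bigl|\varphi_1(t)-e^{\ii\tau't}\varphi_0(t)\bigr|^2w_\theta(t)\,dt .
\]
Under $H_0$, $\inf_\tau\D_\theta(\tau)=0$. When means exist, let $\bar\tau=\EX[Y(1)-Y(0)]$. Then $\D_\theta(\bar\tau)$ is the residual distance of \citet{rc} in the absence of covariates. The quantities to be determined are
\[
\delta_k=\sup\inf_\tau\D_\theta(\tau),\qquad
\bar\delta_k=\sup\D_\theta(\bar\tau),\qquad
\rho_k=\sup\inf_\tau\sup_y|F_1(y)-F_0(y-\tau)| .
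\]
Each outer supremum runs over all $k$-equivalent pairs. For $\bar\delta_k$ the pairs must have finite means. For $\rho_k$, I take $p=1$ and identify laws with distribution functions.

Throughout, $c$ and $C$ are positive constants that depend at most on $p$ and $\theta$, and $a\asymp b$ means $cb\le a\le Cb$. ``Large $k$'' means $k\ge k_0(p)$.

\section{The largest undetected alternatives}\label{sec:main}

\subsection{The characteristic-function distance}

\begin{theorem}\label{thm:cf}
Fix $p\ge1$ and $\theta\in(0,2]$. For all $k\ge2$,
\[
\delta_k\asymp
\begin{cases}
k^{-2}, & 0<\theta\le1,\\
k^{-(3\theta+1)/(\theta+1)}, & 1<\theta<2,\\
k^{-3}\sqrt{\log k}, & \theta=2,
\end{cases}
\qquad\text{and}\qquad \bar\delta_k\asymp k^{-1}.
\]
For $p=1$, these orders are attained by smooth symmetric densities with all moments finite.
\end{theorem}
\begin{proof}See Appendix \ref{app:cf}.\end{proof}

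To explain the upper bound, fix a $k$-equivalent pair. Since $|\varphi_0|=|\varphi_1|$, the two functions are nonzero on the same open symmetric set $S$, which contains the origin. On $S$, the ratio $\psi=\varphi_1/\varphi_0$ is continuous and has modulus one. Padding with zeros in Equation \eqref{eq:equiv} gives
\begin{equation}\label{eq:M}
\psi(t_1)\cdots\psi(t_l)=1\qquad\text{if } l\le k,\quad t_1,\dots,t_l\in S,\quad t_1+\dots+t_l=0 .
\end{equation}
Call a function of the form $t\mapsto e^{\ii\tau't}$ a \emph{character}. The null hypothesis says that $\psi$ agrees with a character on all of $S$. Let $B_T$ be the open ball of radius $T$ about the origin, write $|A|$ for the measure of a set $A$, and define
\[
\lambda(T)=\frac{|S\cap B_T|}{|B_T|},\qquad
T_*=\sup\{T:\psi\text{ agrees with a character on }S\cap B_T\}.
\]
The function $\lambda$ is continuous and equals one for small $T$.

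\begin{prop}\label{prop:align}
Let $F_0,F_1$ be $k$-equivalent, with $k$ large.
\begin{enumerate}
\item[(a)] $T_*>0$. If $T_*<\infty$, then $\lambda(T)\le C(1+T_*/T)/k$ for every $T>0$.
\item[(b)] If $\lambda(T)\ge k^{-3}$, there is a probability density $\nu$ on $\R^p$ such that
\[
\int\bigl|\psi(t)-e^{\ii\tau't}\bigr|^2\nu(\tau)\,d\tau\le Ck^{-2}\qquad\text{for every }t\in S\cap B_T .
\]
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app:align}.\end{proof}

There are thus two candidate shifts. The first matches $\psi$ exactly below frequency $T_*$, and it equals $\bar\tau$ when means exist. By part (a), it fails on only a share $O(1/k)$ of each larger ball. The second is drawn from $\nu$. It gives up exactness at low frequencies in exchange for an error of order $1/k$ over a much wider range. The rates in Theorem \ref{thm:cf} come from the least favorable $T_*$ for the better of the two.

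\subsection{The Kolmogorov distance}

For any $\tau$, the distance $\sup_y|F_1(y)-F_0(y-\tau)|$ is a lower bound on the share of units whose treatment effect differs from $\tau$. In this distance the worst case has a sharp leading constant.

\begin{theorem}\label{thm:ks}
Let $p=1$. There is an absolute constant $C$ such that, for all $k\ge2$,
\[
\frac1{2k}\le\rho_k\le\frac1{2k}+Ck^{-3/2}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:ks}.\end{proof}

The lower bound samples one band-limited density on two interlacing lattices. The upper bound holds because every $k$-equivalent pair has a similar form, as long as $S$ is not too sparse.

\begin{prop}\label{prop:struct}
Let $p=1$, let $F_0,F_1$ be $k$-equivalent with $k$ large, and suppose that $\lambda(T)\ge k^{-3/2}$. Put $A=S\cap B_T$. Then either $\psi$ agrees with a character on $A$, or there exist $\tau\in\R$, $h>0$, $\alpha\in[-\frac12,\frac12]$ and an integer $N\ge k-C\sqrt k$ such that, for every $t\in A$,
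\[
ht=2\pi m(t)+\sigma(t),\qquad m(t)\in\Z,\qquad|\sigma(t)|<2\pi/N,\qquad\psi(t)=e^{\ii\tau t+\ii\alpha\sigma(t)} .
\]
\end{prop}
\begin{proof}See Appendix \ref{app:struct}.\end{proof}

The factor $e^{\ii\alpha\sigma(t)}$ acts as a shift by a fraction $\alpha$ of the lattice step $h$. After smoothing at scale $1/T$, one step carries probability at most $1/N$. Together with $|\alpha|\le\frac12$, this gives the constant in Theorem \ref{thm:ks}.

\section{Implications for testing}\label{sec:impl}

The empirical characteristic function of arm $d$ has mean squared error at most $1/n_d$ in $L^2(w_\theta)$. By the triangle inequality, a test that minimizes the sample version of $\D_\theta(\tau)$ over $\tau$ has high power once $\inf_\tau\D_\theta(\tau)$ is a large multiple of $1/n$. Theorem \ref{thm:cf} shows what differencing needs before it can reach the same resolution. The least $k$ with $\delta_k\le1/n$ has order
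\[
n^{1/2}\quad(\theta\le1),\qquad n^{(\theta+1)/(3\theta+1)}\quad(1<\theta<2),\qquad n^{1/3}(\log n)^{1/6}\quad(\theta=2).
\]
This is a requirement for identification only. I do not claim that such a $k$ delivers power in a sample of size $n$.

For pairwise differences, undetected alternatives can be quite ordinary. A binary outcome with mean $1/3$ under control and $2/3$ under treatment gives a $2$-equivalent pair at Kolmogorov distance $1/3$ from the null.

For $k\ge3$, exact equivalence without a shift is impossible for bounded scalar outcomes \citep[see][]{jk}. The lower bounds still restrict uniform power. Conditioning both laws on a large ball changes them arbitrarily little in total variation. For a given $n$, it therefore changes the distances above, and every rejection probability, arbitrarily little. So the tests in Proposition \ref{prop:tests}(a) gain nothing in the worst case from boundedness, unless the bound is fixed in advance.

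\section{Conclusion}\label{sec:concl}

Differencing removes the unknown constant effect, and at every finite order it removes some heterogeneity too. For outcomes of fixed dimension, I have found the exact order of the largest loss under each stable weight. For scalar outcomes, I have found its leading constant in Kolmogorov distance. The constants in Theorem \ref{thm:cf} depend on $p$, so its upper bounds do not cover functional outcomes. That case remains open, as does the question whether $\rho_k=1/(2k)$ exactly for large $k$.

\begin{thebibliography}{99}
\bibitem[Adler and Konheim(1962)]{adler} Adler, R. L. and Konheim, A. G. (1962). A note on translation invariants. \emph{Proceedings of the American Mathematical Society} 13, 425--428.
\bibitem[Breuillard and Tointon(2016)]{bt} Breuillard, E. and Tointon, M. (2016). Nilprogressions and groups with moderate growth. \emph{Advances in Mathematics} 289, 1008--1055.
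\bibitem[Chazan and Weiss(1970)]{chazan} Chazan, D. and Weiss, B. (1970). Higher order autocorrelation functions as translation invariants. \emph{Information and Control} 16, 378--383.
\bibitem[Chung and Olivares(2021)]{chung} Chung, E. and Olivares, M. (2021). Permutation test for heterogeneous treatment effects with a nuisance parameter. \emph{Journal of Econometrics} 225, 148--174.
\bibitem[Ding et al.(2016)]{ding} Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. \emph{Journal of the Royal Statistical Society B} 78, 655--671.
\bibitem[Feng et al.(2026)]{feng} Feng, Y., Li, J. and Song, X. (2026). Testing treatment effect heterogeneity with functional outcomes. arXiv:2610.23397.
\bibitem[Henze et al.(2005)]{henze} Henze, N., Klar, B. and Zhu, L.-X. (2005). Checking the adequacy of the multivariate semiparametric location shift model. \emph{Journal of Multivariate Analysis} 93, 238--256.
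\bibitem[Jaming and Kolountzakis(2003)]{jk} Jaming, P. and Kolountzakis, M. N. (2003). Reconstruction of functions from their triple correlations. \emph{New York Journal of Mathematics} 9, 149--164. arXiv:math/0207051.
\bibitem[Kagan and Klebanov(1976)]{kk} Kagan, A. M. and Klebanov, L. B. (1976). Estimating stability in the problem of reconstructing the additive type of a distribution. \emph{Zapiski Nauchnykh Seminarov LOMI} 61, 68--74.
\bibitem[Kagan et al.(1973)]{klr} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem[Klebanov(1979)]{klebanov} Klebanov, L. B. (1979). Once more on stability estimation in the problem of reconstructing the additive type of a distribution. \emph{Zapiski Nauchnykh Seminarov LOMI} 87, 74--78.
\bibitem[Petrov(1995)]{petrov} Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
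\bibitem[Ramirez-Cuellar(2023)]{rc} Ramirez-Cuellar, J. (2023). Testing for idiosyncratic treatment effect heterogeneity. arXiv preprint, April 2023.
\bibitem[Tao and Vu(2006)]{tv} Tao, T. and Vu, V. (2006). \emph{Additive Combinatorics}. Cambridge University Press.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

For a set $E$, let $E_r$ be the set of sums of $r$ elements of $E$, with $E_0=\{0\}$. If $0\in E$, these sets increase with $r$.

Fix an even Schwartz probability density $g$ on $\R$ whose characteristic function $\chi$ is positive on $(-1,1)$ and zero elsewhere. For example, take $\chi=\eta*\eta/\int\eta^2$, where $\eta$ is smooth, even, positive on $(-\frac12,\frac12)$ and zero elsewhere.

\subsection{Proof of Proposition \ref{prop:tests}}\label{app:tests}

The vectors of within-block differences are independent across blocks, and each has the same law under the two pairs. This proves (a).

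For (b), symmetrize $\kappa$. By Hoeffding's central limit theorem, $\sqrt{n_d}\,(V_d-\EX_{F_d}\kappa)$ has a centered normal limit, possibly degenerate, with variance
\[
r^2\,\mathrm{Cov}_{F_d}\{\kappa(Y_1,\dots,Y_r),\kappa(Y_r,\dots,Y_{2r-1})\}.
\]
This variance and $\EX_{F_d}\kappa$ depend only on the differences among $2r-1\le k$ draws, so neither depends on $d$. \qed

\subsection{Auxiliary lemmas}

The first two lemmas apply in either of two settings.
\begin{enumerate}
\item[(i)] The group is $\R^p$, and $B$ is an open ball about the origin.
\item[(ii)] The group is $\Z\times\R$, with counting measure times Lebesgue measure, and $B=\{-M,\dots,M\}\times[-b,b]$ with $M\ge1$ and $b>0$.
\end{enumerate}
In both, $E\subset B$ is open, symmetric and contains the origin. In setting (ii), the first coordinates of the points of $E$ are assumed to have greatest common divisor one.

\begin{lemma}\label{le:cover}
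$B\subset E_r$ for some integer $r\le4|B+B|/|E|$.
\end{lemma}
\begin{proof}
I first show that each $z\in B$ is joined to the origin by a finite chain in $B$ with increments in $E$. In setting (i), take small steps along a segment.

In setting (ii), write the first coordinate of $z$ as a sum of nonzero first coordinates of points of $E$. While terms of both signs remain, add a positive term if the current sum is at most zero, and a negative term otherwise. After that, the sums move monotonically to the target. All partial sums therefore lie in $[-M,M]$. After each step, return the second coordinate to zero by small steps. At the end, move it to that of $z$ in the same way.

Now let $0=z_0,\dots,z_l=z$ be a shortest chain in $B$ with increments in $E_2=E-E$. The sets $z_0+E,\ z_2+E,\ z_4+E,\dots$ are disjoint, since an intersection would shorten the chain. They lie in $B+B$, and there are at least $l/2$ of them. Hence $l\le2|B+B|/|E|$, and $z\in E_{2l}$.
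\end{proof}

\begin{lemma}\label{le:extend}
Let $\psi$ be a continuous function of modulus one on $E$ that satisfies Equation \eqref{eq:M} with $E$ in place of $S$. If $B\subset E_r$ and $3r\le k$, then $\psi$ agrees on $E$ with $z\mapsto e^{\ii\gamma'z}$ for some real vector $\gamma$.
\end{lemma}
\begin{proof}
For $z=z_1+\dots+z_r\in B$ with all $z_l\in E$, put $\Psi(z)=\prod_l\psi(z_l)$. By Equation \eqref{eq:M}, $\Psi$ is well defined, extends $\psi$, and satisfies $\Psi(x+y)=\Psi(x)\Psi(y)$ whenever $x,y,x+y\in B$.

On each real coordinate axis, $\Psi$ solves Cauchy's equation on an interval and is continuous at zero, so it is an exponential. On the integer axis the same follows by induction. Every point of $B$ is the sum of its coordinate projections, and the partial sums stay in $B$. The claim follows.
\end{proof}

From now on, let $j=\lfloor k/100\rfloor$.

\begin{lemma}\label{le:double}
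Let $k$ be large. Let $A\subset B_T\subset\R^p$ be open and symmetric, with $0\in A$ and $|A|\ge k^{-3}|B_T|$. Then $A_{4j}$ is covered by $K$ translates of $A_j$, where $K$ depends only on $p$.
\end{lemma}
\begin{proof}
Let $L=\lfloor\log_5\sqrt k\rfloor$, so that $L\ge\frac14\log_5k$. Since $A_{5^L}\subset B_{T\sqrt k}$, we have $|A_{5^L}|\le k^{p/2+3}|A|$. Hence some $s\in\{1,5,\dots,5^{L-1}\}$ satisfies $|A_{5s}|\le K_0|A_s|$, where $K_0=5^{2p+12}$.

Choose a maximal set $X\subset A_{4s}$ for which the translates $x+A_s$ are disjoint. They lie in $A_{5s}$, so $X$ has at most $K_0$ elements. Maximality gives $A_{4s}\subset X+A_{2s}$, and induction gives $A_{2s(q+1)}\subset X_q+A_{2s}$ for all $q\ge1$. With $q=\lceil2j/s\rceil$,
\[
A_{4j}\subset X_q+A_{2s}.
\]

Put $m=\lfloor j/(8K_0s)\rfloor$. Since $s\le\sqrt k$ and $k$ is large, we have $m\ge1$, $q/m\le48K_0$ and $2s\le j/2$. An element of $X_q$ has the form $\sum_{x\in X}q_xx$ with integers $0\le q_x\le q$. Write $q_x=ma_x+r_x$ with $0\le r_x<m$. Then
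\[
\sum_xr_xx+A_{2s}\subset A_{4sK_0m+2s}\subset A_j ,
\]
and $\sum_xma_xx$ takes at most $K=(1+48K_0)^{K_0}$ values.
\end{proof}

\subsection{Proof of Proposition \ref{prop:align}}\label{app:align}

\emph{Part (a).} Applying Lemma \ref{le:extend} with $r=1$ to a ball contained in $S$ gives $T_*>0$.

Suppose that $T_*<\infty$. By Lemma \ref{le:cover}, $B_T\subset(S\cap B_T)_r$ with $r\le2^{p+2}/\lambda(T)$. Let $q=\lfloor T_*/T\rfloor+1$. Then $B_{qT}\subset(S\cap B_{qT})_{qr}$. Since $qT>T_*$, Lemma \ref{le:extend} forces $3qr>k$. Therefore
\[
\lambda(T)\le3\cdot2^{p+2}(1+T_*/T)/k .
\]

\emph{Part (b).} Let $A=S\cap B_T$. Extend $\psi$ to a function $\Psi$ on $A_{2j}$ by taking products, as in Lemma \ref{le:extend}. Since $4j+1\le k$, the extension is well defined, and
\[
\Psi(s+t)=\Psi(s)\psi(t)\qquad\text{if }t\in A\text{ and }s,s+t\in A_{2j}.
\]
In particular, $\Psi$ is continuous.

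Let $\ell(s)$ be the least $r\ge0$ with $s\in A_r$. Put $u=(2j-\ell)_+$ and $f=u\Psi$, with $f=0$ outside $A_{2j}$. Fix $t\in A$. Then $|u(s+t)-u(s)|\le1$ for all $s$. If either value is nonzero, both $s$ and $s+t$ lie in $A_{2j}$. Hence, by Lemma \ref{le:double},
\[
\int|f(s+t)-\psi(t)f(s)|^2ds=\int|u(s+t)-u(s)|^2ds\le|A_{2j}|\le K|A_j| .
\]
Also $\int|f|^2\ge j^2|A_j|$, because $u\ge j$ on $A_j$.

Let $\hat f(\tau)=\int f(s)e^{-\ii\tau's}ds$ and $\nu=|\hat f|^2/\int|\hat f|^2$. The transform of $f(\cdot+t)$ is $e^{\ii\tau't}\hat f(\tau)$. Plancherel's theorem now gives
\[
\int|e^{\ii\tau't}-\psi(t)|^2\nu(\tau)\,d\tau\le K/j^2 ,
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:cf}}\label{app:cf}

\emph{Lower bounds.} It suffices to treat $p=1$. For larger $p$, set the other coordinates of the outcomes to zero, and note that the first marginal of $w_\theta$ is the univariate weight.

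For $1\le T\le k$, put $a=T/k$ and let $F_d$ have density
\[
a\,g(ay)\{1+(-1)^d\cos Ty\},\qquad d=0,1 .
\]
Its characteristic function is
\[
\varphi_d(t)=\chi\Bigl(\frac ta\Bigr)+\frac{(-1)^d}{2}\Bigl\{\chi\Bigl(\frac{t-T}a\Bigr)+\chi\Bigl(\frac{t+T}a\Bigr)\Bigr\}.
\]
In particular $\varphi_d(0)=1$, so these are probability densities. They are smooth and symmetric, with all moments finite.

Each $t\in S$ has the form $mT+s$ with $m\in\{-1,0,1\}$ and $|s|<T/k$, and then $\varphi_1(t)=(-1)^m\varphi_0(t)$. If $k$ such points sum to zero, so do their indices $m$. Hence Equation \eqref{eq:equiv} holds.

The weight $w_\theta$ is positive and nonincreasing on $[0,\infty)$. If $|\tau|\le1/T$, then $|1+e^{\ii\tau t}|\ge1$ on $(T-a/2,T)$. Integrating over that interval gives
\begin{equation}\label{eq:side}
\D_\theta(\tau)\ge c\,a\,w_\theta(T).
\end{equation}
If $|\tau|>1/T$, then, since $a\le1$,
\[
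\D_\theta(\tau)\ge c\int_{-a/2}^{a/2}(1-\cos\tau t)\,dt\ge c\,a\min\{1,\tau^2a^2\}\ge c\,a\,k^{-2}.
\]
Thus
\[
\delta_k\ge c\,\frac Tk\min\{k^{-2},w_\theta(T)\}.
\]
For $\theta<2$, the stable density satisfies $w_\theta(T)\asymp T^{-1-\theta}$ on $[1,\infty)$. Take $T=k$ if $\theta\le1$, and $T=k^{2/(1+\theta)}$ if $1<\theta<2$. For $\theta=2$, $w_2(T)$ is proportional to $e^{-T^2/4}$; take $T=\max\{1,\sqrt{\log k}\}$. These choices give the three lower bounds for $\delta_k$. Finally, $\bar\tau=0$, so Equation \eqref{eq:side} with $T=1$ gives $\bar\delta_k\ge c/k$.

\medskip
\emph{Upper bounds.} Since $\D_\theta\le4$, I may assume that $k$ is large. A character is determined by its values near the origin. Hence there is a single $\tau_*$ with $\psi(t)=e^{\ii\tau_*'t}$ on $S\cap B_{T_*}$. If means exist, differentiation at zero gives $\tau_*=\bar\tau$. If $T_*=\infty$, then $\D_\theta(\tau_*)=0$, so assume that $T_*<\infty$.

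The density $w_\theta$ is bounded. It is a scale mixture of normal densities, so it is radially nonincreasing. It can therefore be written as $w_\theta=\EX[\mathbf 1_{B_R}/|B_R|]$ for a random radius $R$. Boundedness gives $\EX R^{-p}<\infty$, and so $\EX R^{-1}<\infty$. If $\xi$ has density $w_\theta$, then $\Pr(R>T)\le2\Pr(\|\xi\|>T/2)$. The usual stable and normal tail bounds give
\begin{equation}\label{eq:tail}
\Pr(R>T)\le CT^{-\theta}\quad(\theta<2),\qquad\Pr(R>T)\le Ce^{-cT^2}\quad(\theta=2).
\end{equation}
The mixture representation also gives
\begin{equation}\label{eq:mix}
\int_Sw_\theta=\EX\lambda(R),\qquad\int_{S\setminus B_T}w_\theta\le\EX[\lambda(R)\mathbf 1\{R>T\}].
\end{equation}

Consider first the shift $\tau_*$. By Equation \eqref{eq:mix} and Proposition \ref{prop:align}(a),
\begin{equation}\label{eq:first}
\D_\theta(\tau_*)\le4\int_{S\setminus B_{T_*}}w_\theta\le\frac Ck\Pr(R>T_*).
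\end{equation}
This proves $\bar\delta_k\le C/k$.

For the second shift, choose $T$ with $\lambda(T)\ge k^{-3}$ and $\int_{S\setminus B_T}w_\theta\le k^{-3}$. If the set $\{T:\lambda(T)\ge k^{-3}\}$ is bounded, its maximum has both properties, by Equation \eqref{eq:mix}. If the set is unbounded, any sufficiently large element has them. Averaging $\D_\theta(\tau)$ against the density $\nu$ of Proposition \ref{prop:align}(b) gives
\[
\inf_\tau\D_\theta(\tau)\le Ck^{-2}\int_Sw_\theta+4k^{-3}.
\]
By Proposition \ref{prop:align}(a) and $\EX R^{-1}<\infty$, the integral is at most $\min\{1,C(1+T_*)/k\}$. Hence
\begin{equation}\label{eq:second}
\inf_\tau\D_\theta(\tau)\le C\min\{k^{-2},(1+T_*)k^{-3}\}.
\end{equation}

Equation \eqref{eq:second} settles the case $\theta\le1$. For $1<\theta<2$, use it if $T_*\le k^{2/(1+\theta)}$, and use Equations \eqref{eq:tail} and \eqref{eq:first} otherwise. Both give $Ck^{-(3\theta+1)/(\theta+1)}$.

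For $\theta=2$, choose $C_1$ so that $\Pr(R>C_1\sqrt{\log k})\le Ck^{-2}$. If $T_*\le C_1\sqrt{\log k}$, Equation \eqref{eq:second} gives $Ck^{-3}\sqrt{\log k}$. Otherwise, Equation \eqref{eq:first} gives $Ck^{-3}$. \qed

\subsection{Proof of Proposition \ref{prop:struct}}\label{app:struct}

Assume that $\psi$ agrees with no character on $A$.

\emph{Step 1: $A$ lies near a lattice.} Pick $t_0\in A$ with $t_0>0$ and $A\subset(-2t_0,2t_0)$. Let a bar denote the image of a set in the circle $\R/t_0\Z$, and let $\mu$ be the uniform probability on the circle. Lemma \ref{le:double} gives $\mu(\bar A_{4j})\le K\mu(\bar A_j)$. By the pigeonhole principle, there is $l$ with $j\le l<2j$ such that $V=\bar A_l$ satisfies
\[
\mu(\bar A_{l+1}\setminus V)\le K\mu(V)/j,\qquad\mu(V+V)\le K\mu(V).
\]
Let $v=\mathbf 1_V/\mu(V)$. Its Fourier coefficients $c_q$ are real, with $c_0=1$ and $\sum_qc_q^2=1/\mu(V)$.

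Suppose that $c_q^2\le1/(4K)$ for all $q\ne0$, and put $\Sigma=\sum_{q\ne0}c_q^4$. By the Cauchy--Schwarz inequality,
\[
1+\Sigma=\int(v*v)^2d\mu\ge\frac1{\mu(V+V)}\ge\frac1{K\mu(V)}\ge4\Sigma .
\]
So $\Sigma\le1/3$, and $v*v*v*v\ge2/3$ everywhere. Thus $\bar A_{8j}$ is the whole circle. Every point of $(-2t_0,2t_0)$ is then a sum of $8j$ elements of $A$ and at most $16j+2$ copies of $\pm t_0$. Since $3(24j+2)\le k$, Lemma \ref{le:extend} makes $\psi$ a character on $A$, a contradiction.

Hence $c_q^2>1/(4K)$ for some $q\ge1$. Put $h_0=2\pi q/t_0$. For $t\in A$,
\[
|e^{\ii h_0t}-1|\,|c_q|\le\frac{\mu(V\triangle(V+t))}{\mu(V)}\le\frac{2K}j .
\]
So $h_0t$ lies within $C/k$ of $2\pi m_0(t)$ for an integer $m_0(t)$. The function $m_0$ is odd, bounded and locally constant, and $m_0(t_0)=q$. Divide it by the greatest common divisor of its values, and call the result $m$.

Let $h$ minimize $\sup_{t\in A}|ht-2\pi m(t)|$, and let $b$ be the minimum. Then $b\le C/k$. Also $h>0$ because $m(t_0)\ge1$, and $b>0$ because $m$ vanishes near the origin. Put $\sigma(t)=ht-2\pi m(t)$.

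\emph{Step 2: the form of $\psi$.} Let $M=\max_A|m|$ and $E=\{(m(t),\sigma(t)):t\in A\}$. This is setting (ii). Since $hT\ge2\pi M-b\ge M$,
\[
|E|=h|A|\ge2Mk^{-3/2},\qquad|B+B|\le20Mb .
\]
Lemma \ref{le:cover} gives $B\subset E_r$ with $r\le40bk^{3/2}\le C\sqrt k$.

The map $(m,\sigma)\mapsto(2\pi m+\sigma)/h$ is additive and carries $E$ bijectively onto $A$. So $\psi$, viewed as a function on $E$, satisfies Equation \eqref{eq:M}. By Lemma \ref{le:extend}, $\psi(t)=e^{\ii\gamma_1m(t)+\ii\gamma_2\sigma(t)}$. Substituting $m=(ht-\sigma)/(2\pi)$ gives
\[
\psi(t)=e^{\ii\tau t+\ii\alpha\sigma(t)}
\]
for some real $\tau$ and $\alpha$. Because $e^{\ii\sigma(t)}=e^{\ii ht}$, an integer can be subtracted from $\alpha$ by changing $\tau$. Thus I may take $|\alpha|\le\frac12$. By assumption, $\alpha\ne0$.

\emph{Step 3: the sharp bound on $b$.} Put $N=k-2r$. It remains to show that $b<2\pi/N$. Suppose not, so that $L=\lceil2\pi/b\rceil\le N$.

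The closure of $E$ is compact and symmetric, so it has points with $\sigma=b$. If all of them had $m>0$, they would all have $t>0$, and the points with $\sigma=-b$ would all have $t<0$. A small decrease in $h$ would then reduce $b$. If all of them had $m<0$, a small increase would do so. Hence the closure contains points $(m_+,b)$ and $(m_-,b)$ with $m_+\ge0\ge m_-$.

Add $L$ of these points, using $m_+$ when the running first coordinate is at most zero and $m_-$ otherwise. The sum has first coordinate in $[-M,M]$ and second coordinate $Lb\in[2\pi,2\pi+b)$. Replacing the summands by nearby points of $E$ gives $z\in E_L$ with
\[
(-1,2\pi)-z\in B+B\subset E_{2r}.
\]
So there are at most $L+2r\le k$ points of $A$ with $\sum m=-1$ and $\sum\sigma=2\pi$. These points sum to zero. Equation \eqref{eq:M} now gives $e^{2\pi\ii\alpha}=1$, which contradicts $0<|\alpha|\le\frac12$. \qed

\subsection{Proof of Theorem \ref{thm:ks}}\label{app:ks}

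\emph{Lower bound.} Let $F_d$ put mass $k^{-1}\{\sin(\pi y/k)/(\pi y/k)\}^2$ at each $y\in\Z+d/2$, read as $1/k$ at $y=0$. Poisson summation gives
\[
\varphi_d(t)=\sum_{m\in\Z}(-1)^{dm}\Bigl(1-\frac{k|t-2\pi m|}{2\pi}\Bigr)_+ .
\]
In particular, the masses sum to one. Each point of $S$ is at distance less than $2\pi/k$ from some $2\pi m$. If $k$ such points sum to zero, so do their indices $m$. Hence the pair is $k$-equivalent.

Both laws are symmetric. The law $F_1$ has no atom at zero, so $F_1(0)=\frac12$. The law $F_0$ has an atom of mass $1/k$ there, so $|F_0(y)-\frac12|\ge1/(2k)$ for every $y$. Therefore $|F_1(0)-F_0(-\tau)|\ge1/(2k)$ for every $\tau$.

\medskip
\emph{Upper bound.} I may assume that $k$ is large. Take any $T$ with $\lambda(T)\ge k^{-3/2}$. Let $\tau$ be given by Proposition \ref{prop:struct}; in its first case, $\tau$ is the parameter of the character. Let $Z$ have density $g$ and be independent of the outcomes. Write $G_0$ and $G_1$ for the distribution functions of $Y(0)+\tau+Z/T$ and $Y(1)+Z/T$. Their characteristic functions $\phi_0$ and $\phi_1$ vanish outside $A=S\cap B_T$. I claim that
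\begin{equation}\label{eq:smooth}
\sup_y|G_1(y)-G_0(y)|\le\frac1{2k}+Ck^{-3/2}.
\end{equation}

In the first case of the proposition, $G_0=G_1$. In the second, $\phi_1=e^{\ii\alpha\sigma}\phi_0$ on $A$. Since $|\sigma|<2\pi/N$, we have $\phi_0(2\pi q/(Nh))=0$ for every integer $q$ not divisible by $N$. The law $G_0$, reduced modulo $Nh$, is therefore invariant under rotation by $h$. It follows that
\[
H(y):=G_0(y)-G_0(y-h)\le1/N\qquad\text{for all }y .
\]

Let $\omega(s)=(e^{\ii\alpha s}-1)/(e^{\ii s}-1)-\alpha$, with $\omega(0)=0$. On $[-1,1]$ it satisfies $|\omega(s)|\le C|s|$ and $|\omega'(s)|\le C$. Multiply it by a smooth cutoff that equals one on $[-2\pi/N,2\pi/N]$, vanishes outside $[-4\pi/N,4\pi/N]$ and has slope $O(N)$. Extend the product with period $2\pi$, and call its Fourier coefficients $\beta_q$.

The product has $L^2$ norm $O(N^{-3/2})$, and its derivative has $L^2$ norm $O(N^{-1/2})$. Hence
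\[
\sum_q|\beta_q|\le\Bigl\{\sum_q\frac1{1+q^2/N^2}\Bigr\}^{1/2}\Bigl\{\sum_q\Bigl(1+\frac{q^2}{N^2}\Bigr)|\beta_q|^2\Bigr\}^{1/2}\le\frac CN .
\]
Since $e^{\ii ht}=e^{\ii\sigma(t)}$ on $A$, for every real $t$ we have
\[
\phi_1(t)-\phi_0(t)=\Bigl(\alpha+\sum_q\beta_qe^{\ii qht}\Bigr)(e^{\ii ht}-1)\phi_0(t).
\]
By uniqueness of Fourier transforms of finite measures,
\[
G_0(y)-G_1(y)=\alpha H(y)+\sum_q\beta_qH(y-qh).
\]
The right side is at most $(\frac12+C/N)/N$ in absolute value. As $N\ge k-C\sqrt k$, Equation \eqref{eq:smooth} follows.

It remains to remove the smoothing. Suppose first that $\lambda(T)=k^{-3/2}$ for some $T$, and use that $T$. Esseen's concentration inequality \citep[see][]{petrov} bounds the $F_d$-probability of any closed interval of length $1/T$ by $CT^{-1}\int_{-T}^T|\varphi_d|$, which is at most $C\lambda(T)$. Adding $Z/T$ therefore changes either distribution function by at most $C\lambda(T)\EX(1+|Z|)\le Ck^{-3/2}$. This proves the bound.

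Otherwise, continuity gives $\lambda(T)>k^{-3/2}$ for all $T$. Then Equation \eqref{eq:smooth} holds for every $T$, with some shift $\tau_T$. Its right side is less than one, so tightness keeps $\tau_T$ bounded as $T\to\infty$. Pass to a sequence along which $\tau_T\to\tau$. By weak convergence, the same bound holds for $|F_1(y)-F_0(y-\tau)|$ at all common continuity points. By right-continuity, it holds for every $y$. \qed

\end{document}
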